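# The Volume of a Correlation Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

In a recursive linear model with uncorrelated errors and unit variances, the correlations are polynomials in the path coefficients. We ask when the coefficient vectors that give a positive definite correlation matrix fill a finite volume, so that one can be drawn uniformly at random. If no variable has more than two children, the volume is always finite. If none has more than three, it is finite exactly when the graph avoids three local configurations. If four children are allowed, deciding finiteness is coNP-hard. We also give a counting criterion, with no bound on degrees, for graphs in which every variable with several parents is childless. The main tool is a sharp inequality for the determinants of parent sets.

## 1 Introduction

A *correlation structure*, in the sense of Shafer, Kogan, and Spirtes (1995), assigns a separate symbol to each edge of a directed acyclic graph. Summing the products of these symbols over simple treks gives a matrix $R$ with unit diagonal. By the rule of Wright (1934), $R$ is the correlation matrix of the linear model whose standardized coefficients are the symbols.

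Shafer, Kogan, and Spirtes use choke points to decide when tetrad differences of $R$ vanish identically, and Sullivant, Talaska, and Draisma (2010) extend the criterion to all minors. Such results are useful for inference because a constraint that is not an identity is improbable when the parameters are chosen at random. The most obvious random choice is the uniform one. Does it exist?

Call a vector of values for the symbols *admissible* if it makes $R$ positive definite. The *volume* of the structure is the Lebesgue measure of the admissible set. This set need not be bounded, since standardized coefficients can be large when parents are correlated (Deegan 1978). Suppose, for example, that an edge has coefficient $b$ and that its two ends have $j$ common children and no other neighbors. The coefficients of each child range over an ellipse of area $\pi(1-b^2)^{-1/2}$. The volume is therefore $\pi^2$ when $j=1$ and infinite when $j=2$.

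In this paper we show how the answer depends on the largest number $\Delta$ of children of a node. The volume is finite for $\Delta\le 2$, its finiteness is decided by three local configurations for $\Delta=3$, and the problem is coNP-hard for $\Delta=4$.

We have not found this question in the literature. The closest work concerns other measures. Joe (2006) and Lewandowski, Kurowicka, and Joe (2009) compute the volume of the set of all correlation matrices. Andrews and Kummerfeld (2024) adapt a sampling method for that set to directed acyclic graphs, and our change of variables in Section 4 is of the same kind. Uhler, Raskutti, Bühlmann, and Yu (2013) estimate volumes of nearly unfaithful models, with unstandardized coefficients confined to a cube. Ben-David, Li, Massam, and Rajaratnam (2011) determine when Wishart-type priors on a directed acyclic graph are proper. There the variances are free, and the integral separates node by node.

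Our upper bounds for $\Delta\le3$ rest on the inequality
$$\prod_v \det R_{\mathrm{pa}(v)}\ \ge\ (\det R)^{\Delta-1},$$
where $R_{\mathrm{pa}(v)}$ is the correlation matrix of the parents of $v$. With exponent $\Delta$, this is the determinantal form of Shearer's inequality (Chung, Graham, Frankl, and Shearer 1986; Madiman and Tetali 2010), and it gives finite volume only for $\Delta=1$. We borrow the standard uncrossing proof of Shearer's inequality and use the structure of the model to lower the exponent.

Section 2 contains the graph theory. Section 3 proves inequalities for the minors of $R$. Section 4 turns these into theorems about volume and draws a consequence for accidental constraints. Section 5 comments on sampling and on what remains open.

## 2 Crowded Trees in a Directed Acyclic Graph

Fix a finite directed acyclic graph with node set $V$ and at least one edge. Write $\mathrm{pa}(v)$ for the set of parents of $v$ and $d(v)$ for their number. A node is *endogenous* if $d(v)>0$ and *barren* if it is childless. The *nondescendants* of $v$ are the nodes other than $v$ that no directed path from $v$ reaches. A set is *ancestral* if it contains the parents of all its members.

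We call a set $T$ of at least two nodes a *tree* if exactly one member $r$ has no parent in $T$. Its *load* and *cost* are
$$g(T)=\sum_{v\in V}\max\{|\mathrm{pa}(v)\cap T|-1,\,0\},\qquad c(T)=\sum_{u\in T\setminus\{r\}}(d(u)+1).$$
The tree is *crowded* if $g(T)\ge c(T)$.

The three local configurations are the following.

1. A *doubled node* is an endogenous node $u$ for which two different nodes each have $u$ and all parents of $u$ among their parents.
2. A *two-star* is a node $p$ with two children that have no other parent and have three common children, one of which is also a child of $p$.
3. A *three-star* is a node $p$ with three children that have no other parent and have three common children.

In a two-star, $p$ and its two distinguished children form a tree of cost 4 and load at least 4. A three-star gives a tree of cost 6 and load at least 6. Both trees are crowded.

Larger crowded trees can encode vertex covers. Let $H$ be an undirected graph with vertices $1,\dots,n$, with $m$ edges, and with degrees at most three. Let $0\le k<m$ and put $M=2n+8m$. We build a directed acyclic graph $G(H,k)$ in four steps.

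1. A directed path starts at a node $r$, passes through a *trunk* of $M(m-k-1)/2+1$ further nodes, and continues through nodes $s_1,\dots,s_n$.
2. From each $s_i$, a directed path leads through a *branch* of $M/2+1$ new nodes, the last of which is $z_i$.
3. For each edge $e=ij$ of $H$, a new node $x_e$ has parents $z_i$ and $z_j$. A second directed path from $r$ passes through $m$ new nodes $y_e$, one for each edge.
4. For each $e$, four directed paths of $M$ new nodes are added, two leading from $x_e$ and two from $y_e$. The four nodes in the same position on these paths form a *rung* of $e$. Each rung is made the parent set of three new barren nodes.

This graph has polynomial size, and every node has at most four children and at most four parents.

**Lemma 2.1** *If $H$ has a vertex cover with at most $k$ vertices, then $G(H,k)$ has a crowded tree.*

*Proof.* Discard the barren nodes of Step 4 and the branches of vertices outside the cover. The remaining nodes form a tree $T$. Each of the $Mm$ rungs contributes 9 to the load. Each $x_e$ costs 3, and every other member except $r$ costs 2. Hence
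$$c(T)\le [M(m-k-1)+2]+2n+k(M+2)+5m+8Mm=9Mm-M+(2n+2k+5m+2).$$
The last bracket is at most $M$, so $c(T)\le 9Mm\le g(T)$. ∎

## 3 Determinants in a Correlation Structure

Let $b_v$ be the vector of coefficients on the edges into $v$, and set
$$\omega_v=1-b_v^{\mathsf T}R_{\mathrm{pa}(v)}b_v .$$
Order the nodes so that parents precede children. If $u$ precedes $v$, removing the last edge of each simple trek from $u$ to $v$ gives
$$R_{uv}=\sum_{p\in\mathrm{pa}(v)}b_{pv}R_{up}.$$
This recursion and $R_{vv}=1$ determine $R$. They show that $\omega_v$ is the Schur complement obtained when $v$ is added to its predecessors. Thus $b$ is admissible if and only if every $\omega_v$ is positive, and then $\det R=\prod_v\omega_v$.

For admissible $b$, let $X$ be a centered Gaussian vector with covariance $R$. Then $X_v$ is the sum of $\hat X_v=\sum_p b_{pv}X_p$ and an error of variance $\omega_v$ that is independent of the nondescendants of $v$. We regard random variables as vectors, with covariance as the inner product, and write $\langle A\rangle$ for the span of the variables in $A$. Put
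$$C(S)=-\tfrac12\log\det R_S,\qquad \ell_v=-\tfrac12\log\omega_v,$$
$$\Lambda=\sum_v\ell_v=C(V),\qquad \Gamma=\sum_v C(\mathrm{pa}(v)).$$

We write $I$ for mutual information, and use its nonnegativity and the data processing inequality freely. For disjoint sets,
$$C(S\cup S')=C(S)+C(S')+I(S;S').\tag{1}$$
So $C$ is increasing, and it vanishes on sets with at most one member. If $A$ consists of nondescendants of $u$, then
$$I(u;A)=-\log\operatorname{dist}(X_u,\langle A\rangle)\le \ell_u,\tag{2}$$
with equality when $A\supseteq\mathrm{pa}(u)$.

Suppose no node has more than $\Delta$ children, and let $W$ be ancestral. A list $\mathcal S$ of subsets of $W$ is *allowed* if, for each $u\in W$, the number of children of $u$ in $W$ plus the number of members of $\mathcal S$ containing $u$ is at most $\Delta$. Define
$$D(W,\mathcal S)=(\Delta-1)\sum_{u\in W}\ell_u-\sum_{u\in W}C(\mathrm{pa}(u))-\sum_{S\in\mathcal S}C(S).$$
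The two parts of the next lemma are proved together.

**Lemma 3.1** *For every ancestral $W$ and allowed $\mathcal S$, the following statements hold.*

1. $D(W,\mathcal S)\ge0$.
2. *If $(X_W,Z)$ is a nonsingular Gaussian vector, then*
$$\sum_{S\in\mathcal S}I(Z;S)\le D(W,\mathcal S)+\Delta\, I(Z;W).$$

*Proof.* We first show that Statement 1, for all allowed lists on $W$, implies Statement 2 on $W$. The function
$$F(S)=C(S)+I(Z;S)=-\tfrac12\log\det\operatorname{Cov}(X_S\mid Z)$$
is supermodular, by the Hadamard–Fischer inequality. So replacing two incomparable members of $\mathcal S$ by their union and intersection does not decrease $\sum F(S)$. It preserves the number of members containing each node, and it increases $\sum|S|^2$. The process therefore ends in a chain. Apart from empty sets, this chain is $\mathcal L=(L_1,\dots,L_\Delta)$, where $L_i$ consists of the nodes lying in at least $i$ members of $\mathcal S$. Hence
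$$\sum_S I(Z;S)\le\sum_iC(L_i)-\sum_SC(S)+\sum_i I(Z;L_i)\le D(W,\mathcal S)-D(W,\mathcal L)+\Delta I(Z;W).$$
The list $\mathcal L$ is allowed, so $D(W,\mathcal L)\ge0$.

We now prove Statement 1 by induction, the empty set being trivial. Choose $u\in W$ with no child in $W$, and put $W'=W\setminus\{u\}$. Let $\mathcal S'$ consist of $\mathrm{pa}(u)$ and the sets $S\setminus\{u\}$ for $S\in\mathcal S$. This list is allowed on $W'$, and (1) gives
$$D(W,\mathcal S)=D(W',\mathcal S')+(\Delta-1)\ell_u-\sum_{S\ni u}I(u;S\setminus\{u\}).\tag{3}$$
Apply Statement 2 on $W'$ with $Z=X_u$. Since $I(u;\mathrm{pa}(u))=I(u;W')=\ell_u$, the right side of (3) is nonnegative. ∎

Taking $W=V$ and the empty list gives the inequality announced in the introduction.

**Theorem 3.2** *If no node has more than $\Delta$ children, then $\Gamma\le(\Delta-1)\Lambda$ for every admissible $b$. Equivalently, $\prod_v\det R_{\mathrm{pa}(v)}\ge(\det R)^{\Delta-1}$.*

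The exponent cannot be lowered. Equality holds for a single edge whose ends have $\Delta-1$ common children, when the coefficients into those children are zero.

We shall see that $\Gamma=2\Lambda$ is the borderline for finite volume, so the case $\Delta=3$ needs a closer look. For endogenous $u$, let $Y_u=\hat X_u/\|\hat X_u\|$. For a set $A$ of nondescendants of $u$, let $\theta(u,A)$ be the greatest distance from $\langle A\rangle$ of a unit vector in $\langle\mathrm{pa}(u)\rangle$. Put
$$K=\sum_{u,A}\log\frac{\theta(u,A)}{\operatorname{dist}(Y_u,\langle A\rangle)},$$
summing over the pairs with $\mathrm{pa}(u)\not\subseteq A$. Each term is nonnegative, and $K$ is defined and finite for almost all admissible $b$. It measures how special the directions $Y_u$ are. Since
$$\operatorname{dist}(X_u,\langle A\rangle)^2=\omega_u+(1-\omega_u)\operatorname{dist}(Y_u,\langle A\rangle)^2\ge\operatorname{dist}(Y_u,\langle A\rangle)^2,$$
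we have
$$\theta(u,A)\le e^{K-I(u;A)}.\tag{4}$$
This holds also when $\mathrm{pa}(u)\subseteq A$, for then $\theta(u,A)=0$.

**Lemma 3.3** *Suppose no node has more than three children, and there is no doubled node, two-star, or three-star. Then there are constants $\varepsilon>0$ and $c$ such that*
$$2\Lambda-\Gamma+K\ge\varepsilon\Lambda-c$$
*for every admissible $b$ at which $K$ is defined.*

*Proof.* Take $\Delta=3$. For ancestral $W$, the list $\mathcal S_W=(\mathrm{pa}(v)\cap W)_{v\notin W}$ is allowed. Write
$$D(W)=D(W,\mathcal S_W)=2\sum_{u\in W}\ell_u-\sum_{v\in V}C(\mathrm{pa}(v)\cap W).$$
Then $D(V)=2\Lambda-\Gamma$.

If the lemma fails, there is a sequence of admissible vectors along which $\Lambda\to\infty$, $D(V)/\Lambda\to0$, and $K/\Lambda\to0$. Pass to a subsequence on which all the bounded ratios $\ell_u/\Lambda$ and $C(S)/\Lambda$ converge. A bar over a quantity denotes the limit of its ratio to $\Lambda$. Put $w_u=\bar\ell_u$, so that $\sum w_u=1$.

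Call an ancestral set $W$ *tight* if $\bar D(W)=0$ and $w$ does not vanish identically on $W$. The set $V$ is tight. Let $W$ be a minimal tight set.

*Step 1. If $u\in W$ has no child in $W$, then $w_u>0$ and $d(u)=1$.*

Put $W'=W\setminus\{u\}$. For each child $v$ of $u$, put $A_v=\mathrm{pa}(v)\cap W'$. Let $a_1\ge a_2\ge a_3$ be the numbers $\bar I(u;A_v)$, with zeros added if there are fewer than three children. By (2) and (3),
$$a_i\le w_u,\qquad 0=\bar D(W')+2w_u-a_1-a_2-a_3.\tag{5}$$
If $w_u=0$, then $W'$ is tight, contrary to minimality. So $w_u>0$, and $u$ is endogenous.

Suppose $d=d(u)\ge2$. We claim that
$$\bar D(W')\ge d\,a_3.\tag{6}$$
For $a_3=0$ this follows from Statement 1 of Lemma 3.1. Otherwise $u$ has three children. Let $\eta$ be the largest of the three numbers $e^{K-I(u;A_v)}$, so that $\log(1/\eta)/\Lambda\to a_3$. Form $Z$ by adding independent Gaussian noise of variance $\eta^2$ to each member of an orthonormal basis of $\langle\mathrm{pa}(u)\rangle$. Then
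$$I(Z;\mathrm{pa}(u))=I(Z;W')=\tfrac d2\log(1+\eta^{-2}).$$
By (4), all eigenvalues of $\operatorname{Cov}(Z\mid X_{A_v})$ are at most $2\eta^2$. Hence $I(Z;A_v)\ge I(Z;W')-\frac d2\log2$. The list $\mathcal S_{W'}$ includes $\mathrm{pa}(u)$ and the three sets $A_v$, so Statement 2 of Lemma 3.1 gives
$$D(W')\ge I(Z;W')-\tfrac{3d}2\log2 .$$
This proves (6).

Together, (5) and (6) force $a_3=0$, $a_1=a_2=w_u$, and $\bar D(W')=0$. By minimality $w$ vanishes on $W'$, so $\det R_{W'}=e^{-o(\Lambda)}$. Let $v$ be either of the two children with $\bar I(u;A_v)=w_u$. If some parent $p$ of $u$ lay outside $A_v$, we would have
$$\theta(u,A_v)^2\ge\operatorname{dist}(X_p,\langle A_v\rangle)^2=\frac{\det R_{A_v\cup\{p\}}}{\det R_{A_v}}\ge\det R_{W'},$$
contradicting (4). Thus $u$ is doubled, which is excluded. So $d(u)=1$.

*Step 2. An excluded configuration occurs.*

By Step 1, some node has a child in $W$. Let $p$ be the last such node in our ordering, and let $x_1,\dots,x_j$ be its children in $W$. These have no children in $W$. So each has $w_{x_i}>0$ and has $p$ as its only parent. Put $T=\{p,x_1,\dots,x_j\}$. The set $U=W\setminus T$ is ancestral and consists of nondescendants of $p$.

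Add singletons to $\mathcal S_W$ until each $x_i$ lies in exactly three members and $p$ lies in exactly $3-j$. This does not change $D(W)$. In what follows, $S$ ranges over the members that meet $T$. Put $a_S=\bar I(p;S\cap U)$. Statement 2 of Lemma 3.1, applied to $\mathcal S_U$ with $Z=X_p$, gives
$$\sum_S a_S\le\bar D(U)+2w_p.\tag{7}$$

For $t>0$, let $T(t)$ consist of $p$ and those $x_i$ with $w_{x_i}>t$, and let $j(t)=|T(t)|-1$. We claim that
$$\bar C(S)-\bar C(S\cap U)\le a_S+\int_0^\infty\max\{|S\cap T(t)|-1,0\}\,dt.\tag{8}$$
To see this, add the members of $S\cap T$ to $S\cap U$ one at a time, using (1). Begin with $p$ if it is present, and otherwise with an $x_i$ of greatest weight $w_{x_i}$. The first addition contributes at most $a_S$, by data processing. Each later $x_i$ contributes at most $w_{x_i}$, by (2). These later weights add up to the integral.

Let $q(t)$ be the number of members meeting $T(t)$. Since $\sum_S|S\cap T(t)|=3-j+3j(t)$, (7) and (8) give
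$$\begin{aligned}
0=\bar D(W)&=\bar D(U)+2w_p+2\int_0^\infty j(t)\,dt-\sum_S\big[\bar C(S)-\bar C(S\cap U)\big]\\
&\ge\int_0^\infty\big[q(t)+j-j(t)-3\big]\,dt .
\end{aligned}$$
The integrand is nonnegative, because $q(t)\ge3$ when $j(t)>0$ and $q(t)=3-j$ when $j(t)=0$. For small $t$ we have $T(t)=T$. So exactly three members meet $T$.

Each $x_i$ therefore lies in all three, and $p$ lies in $3-j$ of them. A member with two or more nodes is not one of the added singletons, so it comes from a parent set. Thus $x_1$ is doubled if $j=1$, there is a two-star if $j=2$, and there is a three-star if $j=3$. ∎

The remaining two lemmas obtain a coefficient below 2 directly.

**Lemma 3.4** *Suppose every node with more than one parent is barren, and let $F$ be the forest induced by the nodes with at most one parent. If $g(T)\le2|T|-3$ for every connected set $T$ of at least two nodes of $F$, then $\Gamma\le(2-1/|V|)\Lambda$.*

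*Proof.* All parent sets lie in $F$. Give the edge of $F$ into $u$ the weight $\ell_u$, and let $F_t$ retain only the edges of weight greater than $t$. For $S\subseteq F$ define
$$\Phi(S)=\int_0^\infty\sum_T\max\{|S\cap T|-1,0\}\,dt,$$
where $T$ ranges over the components of $F_t$.

We show that $C(S)\le\Phi(S)$ by induction on $|S|$. Both sides vanish for $|S|\le1$, and both are additive over the components of $F$. So let $S$ have at least two nodes, all in one component. Take a lightest edge $p\to u$ of the smallest connected subgraph containing $S$. Removing it divides $S$ into nonempty parts $S_1,S_2$, and $\Phi(S)=\Phi(S_1)+\Phi(S_2)+\ell_u$. Data processing and (2) give $I(S_1;S_2)\le\ell_u$, so (1) completes the induction.

Summing over parent sets, we obtain
$$\Gamma\le\int_0^\infty\sum_Tg(T)\,dt\le\Big(2-\frac1{|V|}\Big)\int_0^\infty\sum_T(|T|-1)\,dt,$$
where singletons contribute zero. The last integral is $\sum_{u\in F}\ell_u\le\Lambda$. ∎

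**Lemma 3.5** *If $H$ has no vertex cover with at most $k$ vertices, then there are constants $\gamma<2$ and $c$ such that $\Gamma\le\gamma\Lambda+c$ for all admissible coefficients on $G(H,k)$.*

*Proof.* Let $L_0$ be the least value of $\ell_u$ on the trunk, and $L_i$ the least value on branch $i$. Consider an edge $e=ij$ with $i<j$. Data processing and (2) give
$$C(\{z_i,z_j\})\le\min(L_i,L_j),\qquad I(r;\{z_i,z_j\})\le L_0 .$$
The variables at $z_i$ and $z_j$ are independent given $s_i$, so their contributions to the conditional precision of $X_{s_i}$ add:
$$e^{2I(s_i;\{z_i,z_j\})}=e^{2I(s_i;z_i)}+e^{2I(s_i;z_j)}-1\le 2e^{2\max(L_i,L_j)} .$$
Hence $I(r;\{z_i,z_j\})\le\mu_e+1$, where $\mu_e=\min\{L_0,\max(L_i,L_j)\}$.

Let $S$ be a rung of $e$, and put $\Lambda_S=\sum_{u\in S}\ell_u$. No member of $S$ descends from another. By (1) and (2), $C(S)\le\Lambda_S-\ell_u$ for each $u\in S$, so
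$$C(S)\le\tfrac34\Lambda_S .$$
Now divide $S$ into the pair below $x_e$ and the pair below $y_e$. By the same argument, the values of $C$ on the two pairs add up to at most $\frac12\Lambda_S$. The information between the pairs is at most $I(r;\{z_i,z_j\})$. Thus
$$C(S)\le\tfrac12\Lambda_S+\mu_e+1 .$$
For $0<\eta<1$, add the two bounds with weights $2-\eta$ and $1+\eta$:
$$3C(S)\le(2-\eta/4)\Lambda_S+(1+\eta)(\mu_e+1).$$

A set $Q$ of vertices of $H$ meets at most $m-k-1+|Q|$ edges. Otherwise, adding one end of each remaining edge would give a cover of size at most $k$. Apply this to $Q=\{i\ge1:L_i>t\}$ and integrate over $0<t<L_0$. The result is
$$\sum_e\mu_e\le(m-k-1)L_0+\sum_{i=1}^nL_i .$$

Only the rungs and the pairs $\{z_i,z_j\}$ contribute to $\Gamma$. Since $H$ has degrees at most three,
$$\Gamma\le\Big(2-\frac\eta4\Big)\sum_S\Lambda_S+(1+\eta)M(m-k-1)L_0+\Big((1+\eta)M+\frac32\Big)\sum_{i=1}^nL_i+2Mm .$$
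For small $\eta$, the coefficient of $L_0$ is less than twice the number of trunk nodes, and the coefficient of $L_i$ is less than twice the number of nodes in a branch. The trunk, branches, and rungs are disjoint, and the lemma follows. ∎

## 4 Application to Randomly Chosen Models

Put $\xi_v=R_{\mathrm{pa}(v)}^{1/2}b_v$ for each endogenous $v$, so that $\omega_v=1-|\xi_v|^2$. The matrix $R_{\mathrm{pa}(v)}$ depends only on coefficients into earlier nodes. Hence $b\mapsto\xi$ is a block triangular diffeomorphism from the admissible set onto a product of open unit balls, and its Jacobian is $e^{-\Gamma}$.

Let $P$ be the uniform distribution on this product, $E$ its expectation, and $\kappa$ the volume of the product. Then
$$\text{volume of the structure}=\kappa\,E\,e^{\Gamma}.\tag{9}$$
Under $P$, the lengths and directions of the $\xi_v$ are all independent. Given the $\xi_u$ of the nondescendants of $v$, the vector $\hat X_v$ is uniform in the unit ball of $\langle\mathrm{pa}(v)\rangle$. For $d=d(v)>0$, the variable $\omega_v$ has density $\frac d2(1-\omega)^{d/2-1}$, so
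$$E\,e^{\gamma\ell_v}<\infty\quad\text{if and only if}\quad\gamma<2.\tag{10}$$
In particular, a bound $\Gamma\le\gamma\Lambda+c$ with $\gamma<2$ implies finite volume.

The obstructions of Section 2 apply whatever the degrees.

**Lemma 4.1** *A correlation structure with a doubled node or a crowded tree has infinite volume.*

*Proof.* If $u$ is doubled, two parent sets contain $\mathrm{pa}(u)\cup\{u\}$. Then $\Gamma\ge2\ell_u$, and (9) and (10) apply.

Let $T$ be a crowded tree. For each $u\in T\setminus\{r\}$, choose a parent $p(u)\in T$. Let $\mathcal E_t$ be the event that $\|X_u-X_{p(u)}\|\le t$ for all these $u$. Given the earlier coefficients, the condition at $u$ says that $\hat X_u$ lies in a cap of height $t^2/2$ in a unit ball of dimension $d(u)$. This has probability of order $t^{d(u)+1}$. So $P(\mathcal E_t)$ has order $t^{c(T)}$ as $t\to0$.

On $\mathcal E_t$, the variables in $T$ are within $2|V|t$ of one another. In each parent set that meets $T$, subtract one member of $T$ from the other members of $T$ in that set. This preserves the Gram determinant, and Hadamard's inequality gives $e^\Gamma\ge(2|V|t)^{-g(T)}$. Thus the integral of $e^\Gamma$ over $\mathcal E_t$ stays bounded away from zero while $P(\mathcal E_t)\to0$. So $e^\Gamma$ is not integrable. ∎

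**Theorem 4.2** *If no node of a correlation structure has more than three children, then the following statements are equivalent.*

1. *The volume is finite.*
2. *There is no doubled node, two-star, or three-star.*

*In particular, the volume is finite whenever no node has more than two children.*

*Proof.* Statement 1 implies Statement 2 by Lemma 4.1.

Assume Statement 2, and consider the term of $K$ belonging to $(u,A)$. Condition on all the lengths $|\xi_v|$ and on the $\xi_v$ of the nondescendants of $u$. Then $Y_u$ is uniform on the unit sphere of $\langle\mathrm{pa}(u)\rangle$. If $f$ is a unit vector attaining $\theta(u,A)$, the singular value decomposition gives
$$\operatorname{dist}(Y_u,\langle A\rangle)\ge\theta(u,A)\,|\operatorname{Cov}(Y_u,f)| .$$
The absolute value of a coordinate of a uniform unit vector has a finite moment of order $-1/2$. Let $N$ be the number of terms in $K$, and put $\delta=1/(2N)$. By Hölder's inequality, the conditional expectation of $e^{\delta K}$ given all the lengths is bounded by a constant.

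By Theorem 3.2, $2\Lambda-\Gamma\ge0$. With Lemma 3.3, this gives
$$\Gamma\le2\Lambda-\delta(2\Lambda-\Gamma)\le(2-\delta\varepsilon)\Lambda+\delta K+\delta c$$
almost surely. Since $\Lambda$ depends only on the lengths, (10) shows that $Ee^\Gamma<\infty$.

The last assertion holds because each of the three configurations contains a node with at least three children. ∎

Statement 2 can be checked in polynomial time. Unless P = NP, no such test exists when a fourth child is allowed.

**Theorem 4.3** *Deciding whether a correlation structure has finite volume is coNP-hard, even when every node has at most four children and at most four parents.*

*Proof.* Deciding whether a graph $H$ with degrees at most three has a vertex cover of size at most $k$ is NP-complete (Garey, Johnson, and Stockmeyer 1976). Instances with $k\ge m$ are trivial. If a cover exists, $G(H,k)$ has infinite volume by Lemmas 2.1 and 4.1. If none exists, it has finite volume by Lemma 3.5 and (10). ∎

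There is nevertheless an exact criterion for a class with unbounded degrees. It includes measurement models in which each latent variable has at most one parent and the childless indicators may load on any number of latent variables.

**Theorem 4.4** *If every node with more than one parent is barren, then the following statements are equivalent.*

1. *The volume is finite.*
2. *There is no crowded tree.*
3. *Every connected set $T$ of two or more nodes, each with at most one parent, satisfies $g(T)\le2|T|-3$.*

*Proof.* Statement 1 implies Statement 2 by Lemma 4.1. A set $T$ as in Statement 3 is a tree of cost $2|T|-2$, so Statement 2 implies Statement 3. Statement 3 implies Statement 1 by Lemma 3.4 and (10). ∎

When the uniform distribution does not exist, we can weight the coefficients by a power of $\det R$, as Lewandowski, Kurowicka, and Joe weight correlation matrices.

**Theorem 4.5** *Fix $\Delta\ge1$. The function $(\det R)^s$ is integrable over the admissible set of every correlation structure with at most $\Delta$ children per node if and only if $s>(\Delta-3)/2$.*

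*Proof.* The integral is $\kappa Ee^{\Gamma-2s\Lambda}$. By Theorem 3.2 and (10), it is finite when $\Delta-1-2s<2$. For a single edge $p\to u$ whose ends have $\Delta-1$ common children, $\Gamma=(\Delta-1)\ell_u$. The integral then has the factor $Ee^{(\Delta-1-2s)\ell_u}$, which is infinite for all other $s$. ∎

We return to the presumption that accidental constraints are improbable. Draw $b$ uniformly from the admissible vectors with entries in $[-B,B]$, and let $B\to\infty$. If the volume is finite, these distributions converge in total variation to the uniform distribution. Under that distribution, a nonzero polynomial in $b$ vanishes with probability zero. If the volume is infinite, then $\det R\to0$ in probability, because by (9) each set $\{\det R\ge\delta\}$ with $\delta>0$ has finite volume.

Tetrad differences can be affected as well. Take the edge $1\to2$ with common children 3 and 4. The treks $1\to3$ and $2\to4$ are disjoint, so there is no choke point between $\{1,2\}$ and $\{3,4\}$. The total volume is infinite, but the part with $|R_{12}|\le1-\delta$ is finite for each $\delta>0$. Hence $|R_{12}|\to1$ in probability, and
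$$|R_{13}R_{24}-R_{14}R_{23}|\le(1-R_{12}^2)^{1/2}\longrightarrow0 .$$
In the limit, indifference among the coefficients produces a vanishing tetrad difference that the graph does not entail.

## 5 Conclusion

For someone who wants to draw standardized models at random, the results suggest three cases.

1. With at most two children per node, uniform sampling is always possible. Draw the $\xi_v$ independently with densities proportional to $(1-|\xi_v|^2)^{-1/2}$, and accept with probability $e^{\Gamma-\Lambda}$. Theorem 3.2 shows that this is at most one, and the accepted coefficients are exactly uniform. We make no claim about the acceptance rate.
2. With at most three children per node, or when all nodes with several parents are barren, Theorems 4.2 and 4.4 decide from the graph whether a uniform distribution exists.
3. In any graph, the density proportional to $(\det R)^s$ is proper for $s>(\Delta-3)/2$.

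Theorem 4.3 gives only a lower bound on the complexity of the general problem. We do not know whether that problem belongs to coNP.
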